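\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nn}[1]{\|#1\|_{*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{*}}
\newcommand{\head}[1]{\medskip\noindent{\em #1}:}

\begin{document}

\title{Gaussian Biometric Identification Systems With Decoder Queries: A Square-Root Law for Privacy-Leakage at Low SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yachongka, Yagi, and Oohama determined how much a biometric identification system must leak about a hidden Gaussian source when each encoder publishes one message. If both measurements have signal-to-noise ratio $s\downarrow0$, each nat of identification or secrecy costs about $1/s$ nats of privacy-leakage. We study how far this cost falls when the encoders retain their measurements and answer public queries from the decoder, with no storage constraint. At all rates up to a fixed fraction $\theta<1$ of capacity, one query lowers the optimal cost to $(1+o(1))\sqrt{2/s}$. For identification, further rounds do not even improve the constant, provided that each encoder reads only its own data and the queries, and that the number and total length of the queries are subexponential in the block length. Secret keys behave differently. With a fixed number $r$ of messages their cost lies between constant multiples of $s^{-1/2^{r-1}}$ and $s^{-1/r}$, and with $r$ unrestricted it is at most $(1+o(1))\log(1/s)$.
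\end{abstract}

\section{Introduction}
The identification capacity of a biometric identification system (BIS) was found in \cite{willems}. The trade-off between secrecy and privacy-leakage was studied in \cite{iw} for a visible source and in \cite{gk} for a hidden one. For a hidden Gaussian source, Yachongka, Yagi, and Oohama \cite{yyo} obtained the capacity region of identification, secrecy, storage, and privacy-leakage rates. They inferred from examples that high secrecy and low leakage are hard to reconcile. Later Gaussian results add an eavesdropper \cite{yyoc} or channel uncertainty \cite{yc}. In all these models, public information flows only from the encoders to the decoder.

The region of \cite{yyo} is exact, so it can be improved only by giving the system another resource. We let the decoder send public queries. This is possible when enrollment measurements are kept on separate protected devices that reach the sensor over a public link. Suppose that both channels have a small signal-to-noise ratio (SNR) $s$. In \cite{yyo}, identification and secrecy then both cost about $1/s$ leaked nats per nat. We show that the optimal cost with one query is asymptotic to $\sqrt{2/s}$. With more messages, the two tasks separate. Identification still costs $\sqrt{2/s}$, as long as the encoders act separately and the queries are subexponential in number and length. Keys cost at most about $\log(1/s)$, but every fixed number of messages forces a cost that is a power of $1/s$. We do not determine this power for three or more messages. To our knowledge, the dependence of the leakage on the number of messages has not been quantified before in this model.

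The closest work on interaction charges for communication instead of leakage. Liu, Cuff, and Verd\'u \cite{lcv} showed that interaction does not increase the number of key bits per communicated bit for binary symmetric sources, and the underlying inequality also holds for Gaussian sources \cite{hlps}. Interaction was studied as a means of reducing leakage in a different, data-sharing problem in \cite{ms}.

Our query names a subspace in which the decoder's measurement is unusually large. This concentrates the correlation on fewer coordinates and leaks only at second order, since it changes the variance of the source and not its mean. The scheme is related to Maurer's advantage distillation \cite{maurer,jmr}, and announcing a rotation is borrowed from multidimensional reconciliation \cite{lev}. For the converse, we write the leakage as an integral of estimates of the two channel noises, using the I-MMSE relation \cite{gsv} along the observation process of stochastic localization \cite{eldan}. We then show that, until identification is nearly complete, the queries cannot be adapted to the user who is present. This reduces identification with many messages to the two-message case.

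\section{System Model and Converted Systems}
\subsection{Notation and System Model}
Logarithms are natural. For a random vector $A$, $|A|$ is its Euclidean length and $\|A\|^2=\E|A|^2$. Source sequences have length $n$, and we omit the superscript $n$.

There are $M_I$ users with independent bio-data sequences $X_i\sim\mathcal N(0,I_n)$. Encoder $i$ holds $Y_i$. When user $W$ is present, the decoder holds $Z$. As in \cite{yyo},
\begin{align}
Y_i=\rho_1X_i+N_{1,i},\qquad Z=\rho_2X_W+N_2,
\end{align}
where $0<\rho_1,\rho_2<1$, and the noises are independent white Gaussian vectors with variances $1-\rho_1^2$ and $1-\rho_2^2$. The SNRs and the capacity are
\begin{align}
s_j=\frac{\rho_j^2}{1-\rho_j^2},\qquad C=C(s_1,s_2)=\frac12\log\Big(1+\frac{s_1s_2}{1+s_1+s_2}\Big).
\end{align}
Since $x/(1+x)<\log(1+x)<x$ for $x>0$,
\begin{align}
\frac{s_1s_2}{2(1+s_1)(1+s_2)}<C<\frac{s_1s_2}{2}.\label{cap}
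\end{align}

Each terminal has independent private randomness. The system runs for $T$ rounds. In round $t$, the decoder broadcasts a query $Q_t$, computed from its data and all earlier answers. Each encoder $i$ then publishes an answer $J_t(i)$, computed from its own data and $Q^t=(Q_1,\dots,Q_t)$. We write $Q=Q^T\in\mathcal Q$ and $J(i)=J^T(i)$, and $F$ denotes all queries and answers. At the end, encoder $i$ computes a key $S(i)\in\{1,\dots,M_S\}$ from its data and $Q$. The decoder computes $(\widehat W,\widehat S)$ from its data and $F$. All message alphabets are finite.

The \emph{number of messages} is $2T$, or $2T-1$ if $Q_1$ is constant. One message gives the generated-secret model of \cite{yyo}. Two messages consist of one query followed by the helper data.

\subsection{Converted Systems}
Consider the present user and drop the user index. The achievability part uses a backward channel, as in \cite{yyo}, but starts from the decoder's side:
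\begin{align}
X=\rho_2Z+N,\qquad Y=\rho_1X+N_1,\label{back}
\end{align}
where $Z$, $N_1$, and $N\sim\mathcal N(0,(1-\rho_2^2)I_n)$ are independent. The converse part uses the scaled form
\begin{align}
(s_1/\rho_1)Y=s_1X+D_1,\qquad (s_2/\rho_2)Z=s_2X+D_2,\label{scaled}
\end{align}
where $D_j\sim\mathcal N(0,s_jI_n)$ and $X,D_1,D_2$ are independent.

\section{Statement of Results}
\subsection{Problem Formulation and Main Results}
\begin{Definition}\label{def}
A nonnegative triple $(R_I,R_S,R_L)$ belongs to $\mathcal R_\infty$ if there is a sequence of systems with $\log M_S=O(n)$ such that, uniformly in $i$ and $w$,
\begin{align}
\Pr\{(\widehat W,\widehat S)\ne(w,S(w))\mid W=w\}&=o(1),\label{err}\\
\log M_I&\ge nR_I-o(n),\label{id}\\
H(S(w)\mid W=w)&\ge nR_S-o(n),\label{key}\\
I(S(w);F\mid W=w)&=o(n),\label{sec}\\
I(X_i;F\mid W=w)&\le nR_L+o(n),\label{priv}\\
T+\log|\mathcal Q|&\le e^{o(n)}.\label{sub}
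\end{align}
It belongs to $\mathcal R_r$ if this is possible with at most $r$ messages. For $r\le\infty$, let $R_L^{(r)}(R_I,R_S)=\inf\{R_L:(R_I,R_S,R_L)\in\mathcal R_r\}$.
\end{Definition}

Condition \eqref{sub} allows any polynomial amount of feedback. It excludes sending a separate query to each of exponentially many users. We use the following known result, stated without its storage constraint.

\begin{Proposition}[{\cite[Theorem 1]{yyo}}]\label{known}
$\mathcal R_1$ is the closure of the set of nonnegative triples such that, for some $0<\alpha\le1$,
\begin{align*}
R_I+R_S\le\frac12\log\frac1{\alpha\rho_1^2\rho_2^2+1-\rho_1^2\rho_2^2},\qquad
R_L\ge\frac12\log\frac{\alpha\rho_1^2\rho_2^2+1-\rho_1^2\rho_2^2}{\alpha\rho_1^2+1-\rho_1^2}+R_I.
\end{align*}
\end{Proposition}
In particular, whenever $R_I+R_S<C$, one message achieves $R_L=\frac12\log(1+s_1)$, with user indexes, keys, and helper data of length $O(n)$. In the other direction, $R_I+R_S\le s_2(R_L-R_I)$ on $\mathcal R_1$. Our proof recovers this last inequality, also for randomized encoders.

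Our outer bounds involve the constant
\begin{align}
\gamma=\max\{s_1,s_2\}+(1+s_1)\sqrt{s_1(1+s_2)/2}.\label{gamma}
\end{align}

\begin{Theorem}\label{outer}
Let $s_1,s_2>0$ and $s=\max\{s_1,s_2\}$. Then
\begin{align}
R_I&\le\gamma\,(R_L-R_I)&&\text{on }\mathcal R_\infty,\label{o1}\\
R_I+R_S&\le\gamma\,(R_L-R_I)&&\text{on }\mathcal R_2,\label{o2}\\
R_I+R_S&\le25\,s^{1/2^{r-1}}(R_L-R_I)&&\text{on }\mathcal R_r,\text{ if }r<\infty\text{ and }s\le1,\label{o3}\\
R_I+R_S&\le(1+s_1+s_2)(R_L-R_I)&&\text{on }\mathcal R_\infty.\label{o4}
\end{align}
Only \eqref{o1} uses condition \eqref{sub}.
\end{Theorem}

\begin{Theorem}\label{inner}
Let $s_1=s_2=s$, $2\le r<\infty$, $q>1$, and $\beta=sq^{r-1}$. Suppose that $R_I+R_S\le s^2/(2(1+\beta)^2)$, and that $r=2$ or $R_I=0$. Then
\begin{align}
R_L^{(r)}(R_I,R_S)\le(1+\beta)^2\Big[\frac{r-1}{2}\Big(q-\frac1q\Big)+\frac1\beta\Big](R_I+R_S).\label{in}
\end{align}
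\end{Theorem}

These bounds yield our main result. We write $f\lesssim g$ for $f\le(1+o(1))g$ as $s\downarrow0$, and $f\simeq g$ if also $g\lesssim f$.

\begin{Theorem}\label{main}
Fix $0<\theta<1$ and let $s_1=s_2=s\downarrow0$. Uniformly over nonnegative rates with $R_I+R_S\le\theta C$,
\begin{gather}
R_L^{(1)}(R_I,R_S)\simeq\frac{R_I+R_S}{s},\qquad R_L^{(2)}(R_I,R_S)\simeq\sqrt{\frac2s}\,(R_I+R_S),\label{m1}\\
\max\Big\{\sqrt{\frac2s}\,R_I,\;R_S\Big\}\lesssim R_L^{(\infty)}(R_I,R_S)\lesssim\sqrt{\frac2s}\,R_I+R_S\log\frac1s,\label{m2}
\end{gather}
and, for each fixed $r\ge3$,
\begin{align}
\frac1{25}\,s^{-1/2^{r-1}}R_S\le R_L^{(r)}(0,R_S)\lesssim\frac r2\Big(\frac2s\Big)^{1/r}R_S.\label{m3}
\end{align}
\end{Theorem}

If $R_S=O(R_I)$, the two sides of \eqref{m2} agree and $R_L^{(\infty)}\simeq\sqrt{2/s}\,R_I$. The key then adds nothing to the leading term. If $R_I=0$, three messages beat two by an unbounded factor. More generally, $2^{r-1}+1$ messages beat $r$ messages by an unbounded factor.

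\subsection{Examples}
Table \ref{tab} evaluates the leakage per identified nat when $R_S=0$. The third column is \eqref{in} with $q=\sqrt{2/s}$, and the fourth is $1+1/\gamma$.

\begin{table}[ht]
\caption{Bounds on the optimal ratio $R_L/R_I$ for $s_1=s_2=s$ and $0<R_I\le 3C/4$.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}\hline
$s$&No query&One query&Any number of queries, subject to \eqref{sub}\\\hline
$10^{-2}$&$\ge101$&$\le18.4$&$\ge13.2$\\
$10^{-3}$&$\ge1001$&$\le48.8$&$\ge43.7$\\
$10^{-4}$&$\ge10001$&$\le145.5$&$\ge140.4$\\\hline
\end{tabular}
\end{table}

Large gains in the best ratio require a low SNR when $s_1=s_2=s$. With one message the supremum of $R_S/R_L$ is $s$, and by \eqref{o4} interaction multiplies it by at most $2+1/s$.

\section{Proof of the Outer Bounds}
\subsection{Inequalities for a Single User}
In this subsection, $X,Y,Z$ are as in \eqref{scaled}. Each of $Y$ and $Z$ may be enlarged by randomness independent of everything else. Let $\Pi$ be finite-valued, with the Markov chain $X-(Y,Z)-\Pi$. We call $\Pi$ an \emph{$r$-message transcript} if $\Pi=(U_1,\dots,U_r)$, where each $U_t$ is a function of $U^{t-1}$ and, alternately, of $Y$ or $Z$. Define
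\begin{gather*}
\ell_1=I(X;\Pi|Z),\qquad \ell_2=I(X;\Pi|Y),\qquad L=\ell_1+\ell_2,\qquad K=I(X;\Pi)-L,\\
K_0=I(Y;Z)-I(Y;Z|\Pi)=I(Y;\Pi)-I(Y;\Pi|Z).
\end{gather*}
Below, $K$ bounds the sum rate and $L$ bounds the leakage. Expanding in conditional entropies of $\Pi$ and using $I(Y;Z|X)=0$ gives
\begin{align}
K-K_0=I(Z;\Pi|X,Y)-I(Z;\Pi|X)=I(Y;Z|X,\Pi)\ge0.\label{KK}
\end{align}
Appending a function $U$ of $(Y,\Pi)$ to $\Pi$ increases $K_0$ by $I(U;Z|\Pi)$, and symmetrically for $Z$. Hence $K\ge K_0\ge0$ for transcripts. This use of $K_0$ is standard in key agreement \cite{maurer,lcv}.

Let $B$ be a standard Brownian motion in $\mathbb R^n$, independent of everything else. For $\tau\ge1$, let $G_\tau$ be the path $(uX+B_u)_{0\le u\le\tau-1}$. Its endpoint $\omega_\tau$ is a sufficient statistic for $X$. We consider four estimates of the noises, each depending on $\tau$:
\begin{align*}
a&=\E[D_1|G_\tau,Z,\Pi],&\bar a&=\E[D_1|G_\tau,\Pi],\\
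b&=\E[D_2|G_\tau,Y,\Pi],&\bar b&=\E[D_2|G_\tau,\Pi].
\end{align*}
Their squared norms are nondecreasing in $\tau$ and at most $n\max\{s_1,s_2\}$. For such processes, put
\begin{align*}
\ip xy=\frac12\int_1^\infty\E\langle x_\tau,y_\tau\rangle\frac{d\tau}{\tau^2},\qquad \nn x^2=\ip xx.
\end{align*}
Integrals without limits are over $[1,\infty)$. For $c>0$ and a bounded nondecreasing $f\ge0$,
\begin{align}
\int\frac{f(\tau)}{\tau^2}d\tau&\le(1+c)\int\frac{f(\tau)}{(\tau+c)^2}d\tau,\label{f1}\\
\int\frac{f(\tau)}{\tau^3}d\tau&\le\frac12\int\frac{f(\tau)}{\tau^2}d\tau,\label{f2}\\
\int\frac{f(\tau+c)-f(\tau)}{\tau+c}d\tau&\le c\int\frac{f(\tau)}{\tau^2}d\tau.\label{f3}
\end{align}
Each inequality is immediate for $f=\mathbf 1_{[t,\infty)}$ with $t\ge1$, and a general $f$ is almost everywhere a nonnegative mixture of these indicators.

\begin{Lemma}\label{rep}
For every $t\ge1$,
\begin{gather}
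I(X;\Pi|G_t)=\frac12\int_t^\infty\frac{\|\bar a+\bar b\|^2}{\tau^2}d\tau,\label{r1}\\
I(X;\Pi|G_t,Z)=\frac12\int_t^\infty\frac{\|a\|^2}{(\tau+s_2)^2}d\tau,\qquad
I(X;\Pi|G_t,Y)=\frac12\int_t^\infty\frac{\|b\|^2}{(\tau+s_1)^2}d\tau.\label{r2}
\end{gather}
Moreover,
\begin{gather}
\nn a^2\le(1+s_2)\ell_1,\qquad\nn b^2\le(1+s_1)\ell_2,\label{norms}\\
K+\nn{a-\bar a}^2+\nn{b-\bar b}^2\le s_2\ell_1+s_1\ell_2+2\ip{\bar a}{\bar b}.\label{basic}
\end{gather}
\end{Lemma}
\begin{proof}
The I-MMSE relation \cite{gsv} states that
$I(X;G_t|\Gamma)=\frac12\int_1^t\|X-\E[X|G_\tau,\Gamma]\|^2d\tau$
whenever $(X,\Gamma)$ is independent of $B$. Apply it to $\Gamma$ and to $(\Gamma,\Pi)$, and subtract. This gives
\begin{align*}
I(X;\Pi|\Gamma)-I(X;\Pi|G_t,\Gamma)=\frac12\int_1^t\big\|\E[e_\Gamma|G_\tau,\Gamma,\Pi]\big\|^2d\tau,\qquad e_\Gamma=X-\E[X|G_\tau,\Gamma].
\end{align*}
As $t\to\infty$, $I(X;\Pi|G_t,\Gamma)\to0$ by martingale convergence, because $\Pi$ is finite-valued and the whole path determines $X$.

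Put $D=\tau X-\omega_\tau$. The Gaussian posterior means give
\begin{align*}
e_\emptyset=\frac D\tau,\qquad e_Z=\frac{D-D_2}{\tau+s_2},\qquad e_Y=\frac{D-D_1}{\tau+s_1},\qquad e_{(Y,Z)}=\frac{D-D_1-D_2}{\tau+s_1+s_2}.
\end{align*}
By the Markov chain, the last vector has zero mean given $(G_\tau,Y,Z,\Pi)$. We may therefore replace $D$ by $D_1+D_2$ inside the other three conditional expectations. This proves \eqref{r1} and \eqref{r2}.

Now take $t=1$. Inequality \eqref{norms} follows from \eqref{r2} and \eqref{f1}. Since $\bar a$ and $\bar b$ are orthogonal projections of $a$ and $b$, \eqref{r1} becomes
\begin{align*}
K+L=\nn a^2-\nn{a-\bar a}^2+\nn b^2-\nn{b-\bar b}^2+2\ip{\bar a}{\bar b}.
\end{align*}
Together with \eqref{norms}, this gives \eqref{basic}.
\end{proof}

Inequality \eqref{basic} has two uses. The cross term $\ip{\bar a}{\bar b}$ bounds $K$. It also bounds what each terminal knows privately about the other's noise, and this limits how much the next message can increase the cross term.

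\begin{Lemma}\label{rounds}
We always have $K\le(1+s_1+s_2)L$. If $\Pi$ is an $r$-message transcript and $s=\max\{s_1,s_2\}\le1$, then $K\le25s^{1/2^{r-1}}L$.
\end{Lemma}
\begin{proof}
By \eqref{r1}, \eqref{norms}, and the Cauchy--Schwarz inequality,
$K+L\le(\nn a+\nn b)^2\le(2+s_1+s_2)L$. This is the first claim.

For the second, let a subscript $t$ refer to the prefix $U^t$, and put $p_t=sL+2\ip{\bar a_t}{\bar b_t}$. Since $L_t\le L$ and $K_t\ge0$, \eqref{norms} and \eqref{basic} give
\begin{align}
K\le p_r,\qquad \nn{a_t-\bar a_t}^2+\nn{b_t-\bar b_t}^2\le p_t\le3L.\label{pt}
\end{align}
One of $a_1,b_1$ is zero, so $p_1=sL$. Suppose that $U_t$ is computed from $Y$; the other case is symmetric. Then $b_t=b_{t-1}$, and hence $\bar b_t-\bar b_{t-1}=\E[b_{t-1}-\bar b_{t-1}|G_\tau,U^t]$. Thus
\begin{align*}
p_t\overset{\rm(a)}=p_{t-1}+2\ip{\bar a_t-\bar a_{t-1}}{\bar b_t-\bar b_{t-1}}
\overset{\rm(b)}\le p_{t-1}+2\sqrt{2Lp_{t-1}}\overset{\rm(c)}\le5\sqrt{Lp_{t-1}},
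\end{align*}
where
\begin{enumerate}[label=(\alph*)]
\item holds because $\bar a_t$ and $\bar b_t$ are martingales in $t$ for each $\tau$,
\item uses $\nn{\bar a_t-\bar a_{t-1}}^2\le\nn{a_t}^2\le2L$ and \eqref{pt},
\item uses $p_{t-1}\le3L$ and $\sqrt3+2\sqrt2<5$.
\end{enumerate}
Induction gives $p_r\le25L(s/25)^{1/2^{r-1}}$.
\end{proof}

For two messages we need the sharp constant. We also need to allow the query to depend slightly on $Y$. Relaxing a Markov chain in this way is in the spirit of \cite{tw}.

\begin{Lemma}\label{two}
Fix $s_1,s_2$ and let $n\to\infty$. Suppose that $\Pi=(V,U)$, where $U$ is a function of $(Y,V)$ and $I(Y;V|Z)=o(n)$. Then $K\le\gamma L+o(n)$.
\end{Lemma}
\begin{proof}
Write $n\eta=I(Y;V|Z)=I(X,Y;V|Z)$, so that $\eta\to0$. All $o(n)$ terms below are uniform in $\tau$. We use Talagrand's inequality \cite{tal}: any law $P$ on $\mathbb R^n$ can be coupled to $\mathcal N(0,\lambda I_n)$ with mean squared distance at most $2\lambda D(P\|\mathcal N(0,\lambda I_n))$. Since $Y-X-Z$ holds and $D_1$ is independent of $X$,
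\begin{align}
I(D_1;X,V)\le I(Y;V|X)\le I(Y;V|X,Z)\le n\eta.\label{eta}
\end{align}

\head{Step 1 (Removing the Query From the Cross Term)}
Put $a_0=\E[D_1|G_\tau,V]$, $b_0=\E[D_2|G_\tau,V]$, and $f(\tau)=\|b_0\|^2$. By \eqref{eta} and Talagrand's inequality, $\|a_0\|^2\le\|\E[D_1|X,V]\|^2\le2s_1n\eta$. Since $\ip{\bar a}{b_0}=\ip{a_0}{b_0}$, we obtain
\begin{align}
\ip{\bar a}{\bar b}=\ip{\bar a}{\bar b-b_0}+o(n),\qquad\|\bar b-b_0\|^2\le\Delta(\tau):=\|b\|^2-f(\tau).\label{s1}
\end{align}

\head{Step 2 ($Y$ Acts as a Fresh Observation)}
We claim that
\begin{align}
I(X;V|G_\tau,Y)\le I(X;V|G_{\tau+s_1})+n(2\eta+\sqrt{2\eta}).\label{fresh}
\end{align}
The argument follows the Wasserstein continuity method of \cite{pw}. Let $\lambda=\tau-1+s_1$. The vector $\xi=\lambda X+B_{\tau-1}+D_1$ is a function of $(G_\tau,Y)$. Apply Talagrand's inequality to $B_{\tau-1}+D_1$ conditionally on $(X,V)$, and use \eqref{eta}. This produces $\tilde\xi=\lambda X+\tilde N$ with $\|\xi-\tilde\xi\|^2\le2\lambda n\eta$, where $\tilde N\sim\mathcal N(0,\lambda I_n)$ is independent of $(X,V)$.

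Let $g_v$ be the density of $\tilde\xi$ given $V=v$. It is a Gaussian mixture, so $\log g_v(x)+|x|^2/(2\lambda)$ is convex. Also $\nabla\log g_V(\tilde\xi)=-\E[\tilde N|\tilde\xi,V]/\lambda$ has squared norm at most $n/\lambda$. Therefore
\begin{align*}
h(\xi|V)\le-\E\log g_V(\xi)\le h(\tilde\xi|V)+\sqrt{\frac n\lambda}\,\|\xi-\tilde\xi\|+\frac{\|\xi-\tilde\xi\|^2}{2\lambda}\le h(\tilde\xi|V)+n(\sqrt{2\eta}+\eta).
\end{align*}
The vectors $\xi$ and $\tilde\xi$ have the same law, so $I(\xi;V)\ge I(\tilde\xi;V)-n(\sqrt{2\eta}+\eta)$. Now \eqref{fresh} follows from
\begin{align*}
I(X;V|G_\tau,Y)&=I(X,Y;V)-I(G_\tau,Y;V)\le I(X;V)+n\eta-I(\xi;V),\\
I(X;V|G_{\tau+s_1})&=I(X;V)-I(\tilde\xi;V).
\end{align*}

\head{Step 3 (An Integral Bound on $\Delta$)}
Apply Lemma \ref{rep} to $V$. The process $b$ is the same for $V$ as for $\Pi$, and $\|a_0+b_0\|^2=f(\tau)+o(n)$. Thus \eqref{fresh} says that, uniformly in $t\ge1$,
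\begin{align*}
\int_t^\infty\frac{\|b\|^2-f(\tau+s_1)}{(\tau+s_1)^2}d\tau\le o(n).
\end{align*}
Fix $m>0$ and let $\kappa(\tau)=\min\{\tau+s_1,m\}$. This is a mixture of indicators $\mathbf 1_{[t,\infty)}$ of total mass $m$. Hence, by \eqref{f3} and $f\le\|b\|^2$,
\begin{align}
\int\frac{\kappa\Delta}{(\tau+s_1)^2}d\tau\le\int\frac{f(\tau+s_1)-f(\tau)}{\tau+s_1}d\tau+o(n)\le2s_1\nn b^2+o(n).\label{s3}
\end{align}

\head{Step 4 (Conclusion)}
We have $1/\kappa\le1/(\tau+s_1)+1/m$ and $\tau+s_1\le(1+s_1)\tau$. So \eqref{f2} gives
\begin{align}
\int\frac{(\tau+s_1)^2\|\bar a\|^2}{\kappa\tau^4}d\tau\le(1+s_1)\nn a^2+O(n/m).\label{s4}
\end{align}
By \eqref{s1}, $2\ip{\bar a}{\bar b}\le\int\|\bar a\|\sqrt\Delta\,\tau^{-2}d\tau+o(n)$. Apply the Cauchy--Schwarz inequality with \eqref{s3} and \eqref{s4}, and let $m\to\infty$ after $n\to\infty$. With \eqref{norms}, this yields
\begin{align*}
2\ip{\bar a}{\bar b}\le\sqrt{2s_1(1+s_1)}\,\nn a\nn b+o(n)\le(1+s_1)\sqrt{2s_1(1+s_2)\ell_1\ell_2}+o(n).
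\end{align*}
Finally, use $\sqrt{\ell_1\ell_2}\le L/2$ and \eqref{basic}.
\end{proof}

\subsection{Converse Part: Proof of Theorem \ref{outer}}
Take systems satisfying Definition \ref{def}. From now on, $Y_i$ includes the private randomness of encoder $i$, which we may take to be uniform on $[0,1]$. Let $P_w$ be the law given $W=w$. Let $P_0$ be the law when the same system is run on a sequence $Z\sim\mathcal N(0,I_n)$ independent of all users. Subscripts on $\E$ and $I$ indicate the law, and $\operatorname{avg}_w$ is the uniform average over users.

For a given $w$, let $Z^+$ consist of $Z$, the decoder's randomness, and all $Y_i$ with $i\ne w$. Let $\mathcal Y_t$ be the set of values of $Y_w$ for which encoder $w$ answers $J^t(w)$ to $Q^t$. Put $\Lambda_0=1$ and
\begin{align*}
\Lambda_t=\frac{P_{Y|Z}(\mathcal Y_t|Z)}{P_Y(\mathcal Y_t)}.
\end{align*}
The law of $Z^+$ is the same under $P_w$ and $P_0$, and $(Z^+,J^{t-1}(w))$ determines $Q^t$. Hence $\Lambda_t$ is the likelihood ratio $dP_w/dP_0$ on $\mathcal F_t=\sigma(Z^+,J^t(w))$.

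\head{Analysis of the Likelihood Ratio}
Fix $\delta>0$ and let $\Lambda^*=e^{n(R_I-\delta)}$. We consider two stopping times: $\nu=T$, and
\begin{align}
\nu=\min\big(\{t\ge1:\Lambda_t>\Lambda^*\}\cup\{T\}\big).\label{stop}
\end{align}
Let $\Pi_w=(\nu,Q^\nu,J^\nu(w))$. We claim that, for either choice,
\begin{align}
\operatorname{avg}_wK_0(\Pi_w)\ge n(R_I-\delta)-o(n),\label{lr}
\end{align}
where $K_0$ is computed under $P_w$ for the pair $(Y_w,Z)$ or $(Y_w,Z^+)$. A similar comparison with independent inputs appears in \cite{hlps}.

The conditional probability of a value of $\Pi_w$ given this pair is $\mathbf 1\{Y_w\in\mathcal Y_\nu\}$ times a factor that does not involve $Y_w$. So the posterior of $Y_w$ given $\Pi_w$ and $Z$ (or $Z^+$) is $P_{Y|Z}$ conditioned on $\mathcal Y_\nu$. The posterior given $\Pi_w$ alone is supported on $\mathcal Y_\nu$. Therefore
\begin{align*}
I_w(Y_w;\Pi_w|Z)=-\E_w\log P_{Y|Z}(\mathcal Y_\nu|Z),\qquad I_w(Y_w;\Pi_w)\ge-\E_w\log P_Y(\mathcal Y_\nu),
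\end{align*}
and likewise with $Z^+$. It follows that $K_0(\Pi_w)\ge\E_w\log\Lambda_\nu\ge0$, which proves \eqref{lr} if $\delta\ge R_I$. Otherwise, note that
\begin{align*}
P_w\{\Lambda_\nu\le\Lambda^*\}\le P_w\{\Lambda_T\le\Lambda^*\}\le P_w\{\widehat W\ne w\}+\Lambda^*P_0\{\widehat W=w\}.
\end{align*}
The average of the right-hand side is at most $o(1)+\Lambda^*/M_I=o(1)$. The negative part of $\log\Lambda_\nu$ has mean at most $\E_w[1/\Lambda_\nu]\le1$. This proves \eqref{lr}.

\head{Analysis of the Sum Rate}
Take $\nu=T$ and $\Pi=(Q,J(w),S(w))$. If the system has $r$ messages, then $\Pi$ is an $r$-message transcript for $(X_w,Y_w,Z^+)$, because the key can be attached to the last answer. By Fano's inequality and \eqref{sec}, attaching the key increases $K_0$ by
\begin{align*}
I_w(S(w);Z^+|Q,J(w))\ge H(S(w)|W=w)-o(n).
\end{align*}
Let $\bar H=\operatorname{avg}_wH(S(w)|W=w)$. By \eqref{KK}, \eqref{lr}, and \eqref{priv},
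\begin{align*}
\operatorname{avg}_wK\ge n(R_I-\delta)+\bar H-o(n),\qquad\operatorname{avg}_w(K+L)\le nR_L+\bar H+o(n).
\end{align*}
Using \eqref{key} in the first bound, and subtracting the first from the second, we get
\begin{align*}
\operatorname{avg}_wK\ge n(R_I+R_S-\delta)-o(n),\qquad\operatorname{avg}_wL\le n(R_L-R_I+\delta)+o(n).
\end{align*}
Let $n\to\infty$ and then $\delta\downarrow0$. Lemma \ref{rounds} gives \eqref{o3} and \eqref{o4}. For $r=2$, Lemma \ref{two} with $V=Q_1$ and $\eta=0$ gives \eqref{o2}. For $r=1$ we have $b=0$ and $\ell_2=0$, so \eqref{basic} gives $R_I+R_S\le s_2(R_L-R_I)$.

\head{Analysis of the Identification Rate With Many Rounds}
To prove \eqref{o1}, we may assume $0<\delta<R_I$. Take $\nu$ from \eqref{stop}. We first show that, given $Z$, the queries up to time $\nu$ reveal almost nothing about $Y_w$.

Under $P_0$, the $Y_i$ are independent given $Z$. Hence $\iota_w=I_0(Y_w;Q|Z)$ satisfies
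\begin{align}
\sum_w\iota_w\le I_0(Y_1,\dots,Y_{M_I};Q|Z)\le\log|\mathcal Q|.\label{iota}
\end{align}
Let $\phi_t=\log\big(P_0(Q^t|Y_w,Z)/P_0(Q^t|Z)\big)$. The kernel in the numerator is the same under $P_w$. It depends on $Y_w$ only through $J^{t-1}(w)$, so $\phi_t$ is $\mathcal F_{t-1}$-measurable. We have $\E_0\phi_t\le\iota_w$ and $\E_0e^{-\phi_t}\le1$. Since $(x-1)^+\le x-1+e^{-x}$ for all real $x$, it follows that $\E_0(\phi_t-1)^+\le\iota_w$. Then
\begin{align*}
I_w(Y_w;\nu,Q^\nu|Z)&\overset{\rm(d)}\le\log T+\E_w\phi_\nu\\
&\le\log T+1+\sum_{t=1}^T\E_w\big[\mathbf 1\{\nu\ge t\}(\phi_t-1)^+\big]\\
&\overset{\rm(e)}\le\log T+1+T\Lambda^*\iota_w,
\end{align*}
where
\begin{enumerate}[label=(\alph*),start=4]
\item bounds the mutual information by the divergence from the reference law $P_0(Q^t|Z)/T$ on pairs $(t,Q^t)$, and uses that $(Y_w,Z,Q^t)$ determines whether $\nu=t$,
\item holds because the $t$th integrand is $\mathcal F_{t-1}$-measurable and $\Lambda_{t-1}\le\Lambda^*$ on $\{\nu\ge t\}$.
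\end{enumerate}
By \eqref{iota}, \eqref{id}, and \eqref{sub}, the average of this bound is at most
\begin{align}
\log T+1+\frac{T\Lambda^*\log|\mathcal Q|}{M_I}=o(n).\label{stable}
\end{align}

Now let $W$ be uniform. The triple $(X,Y,Z)=(X_W,Y_W,Z)$ is independent of $W$. Put $V=(W,\nu,Q^\nu)$ and $U=J^\nu(W)$. Then $X-(Y,Z)-V$ holds, $U$ is a function of $(Y,V)$, and $I(Y;V|Z)=o(n)$ by \eqref{stable}. So Lemma \ref{two} applies to $\Pi=(V,U)$, whatever the number of rounds. By \eqref{KK}, \eqref{lr}, and \eqref{priv},
\begin{align*}
K\ge n(R_I-\delta)-o(n),\qquad K+L\le nR_L+\log T+o(n).
\end{align*}
Hence $R_I-\delta\le\gamma(R_L-R_I+\delta)$. Letting $\delta\downarrow0$ proves \eqref{o1}.\qed

\section{Proof of the Inner Bound and the Low-SNR Laws}
\subsection{Achievability Part: Proof of Theorem \ref{inner}}
\noindent{\em Overview}: One message turns the source into a shorter Gaussian source on which the sender has a higher SNR. We repeat this step and finish with the code of Proposition \ref{known}.

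A quantity is \emph{negligible} if it decays faster than every power of $n$. If $A$ takes $d$ values, changing the law of $(A,\Gamma)$ by $\epsilon$ in total variation changes $H(A|\Gamma)$ by $O(\epsilon\log(d/\epsilon))$, whatever the alphabet of $\Gamma$ \cite{winter}. So a negligible change of law alters the conditional entropy of a polynomial-length string by $o(1)$.

\begin{Lemma}\label{step}
Let $v>1$. Suppose that $(R_I,R_S,R_L)$ is achieved at SNRs $(s_1,vs_2)$ by inner systems of one of two kinds:
\begin{enumerate}[label=(\roman*)]
\item single-user systems whose transcripts have polynomial length, or
\item one-message systems whose helper data have polynomial length per user.
\end{enumerate}
Then one additional initial query, of length $O(n^3)$, achieves
\begin{align}
\Big(\frac{R_I}v,\ \frac{R_S}v,\ \frac{R_L}v+\frac{(v-1)s_2^2}4\Big)\label{stepr}
\end{align}
at SNRs $(s_1,s_2)$. In case (i), the same holds with the roles of the two terminals and of $s_1,s_2$ exchanged.
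\end{Lemma}
\begin{proof}
Let $k=\lfloor(n-n^{2/3})/v\rfloor$.

\head{The Query}
The decoder draws $\zeta\sim\mathcal N(0,vI_k)$ privately. By chi-square tail bounds, $|\zeta|\le|Z|$ except with negligible probability. On this event put $u=(\zeta,\sqrt{|Z|^2-|\zeta|^2},0,\dots,0)\in\mathbb R^n$, and otherwise put $u=(|Z|,0,\dots,0)$. The decoder draws an orthogonal matrix $\Theta$ uniformly subject to $\Theta u=Z$. Given $(\zeta,|Z|)$, the direction of $Z$ is uniform. Hence $\Theta$ is Haar distributed and independent of $\zeta$.

The query $V$ is the point nearest to $\Theta$ in a fixed $e^{-n}$-net of the orthogonal group, in operator norm. Such a net exists with $e^{O(n^3)}$ points. Write $V=(A,A_\perp)$, where $A$ consists of the first $k$ columns. Then $V$ is independent of $\zeta$, and $\|A^{\mathsf T}Z-\zeta\|$ is negligible.

\head{The Shorter Source}
Let $\sigma^2=1+(v-1)\rho_2^2$. The encoder draws $N'\sim\mathcal N(0,(\sigma^2-1)(1-\rho_1^2)I_k)$ privately and forms $Y'=A^{\mathsf T}Y+N'$. With \eqref{back}, compare the actual vectors (left) to ideal ones (right):
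\begin{align*}
X'&=A^{\mathsf T}X=\rho_2A^{\mathsf T}Z+A^{\mathsf T}N,&X^\circ&=\rho_2\zeta+A^{\mathsf T}N,\\
Y'&=\rho_1X'+A^{\mathsf T}N_1+N',&Y^\circ&=\rho_1X^\circ+A^{\mathsf T}N_1+N'.
\end{align*}
The triple $(X^\circ/\sigma,Y^\circ/\sigma,\zeta/\sqrt v)$ is exactly a length-$k$ source with SNRs $(s_1,vs_2)$, and it is independent of $V$. Given $(Z,\zeta,V)$, the vectors $X'$ and $X^\circ$ are Gaussian with covariance $(1-\rho_2^2)I_k$, and their means differ by $\rho_2(A^{\mathsf T}Z-\zeta)$. By Pinsker's inequality, the laws of $(V,X',Y',\zeta)$ and $(V,X^\circ,Y^\circ,\zeta)$ are at negligible distance.

In case (i), the terminals run the inner system on $(Y'/\sigma,\zeta/\sqrt v)$. Conditions \eqref{err}--\eqref{sec} carry over, with rates divided by $v$.

\head{Analysis of Privacy-Leakage Rate}
Let $F'$ be the inner transcript and $h_0=\frac12\log(2\pi e(1-\rho_2^2))$. Then
\begin{align*}
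h(X|V,F')&\overset{\rm(a)}\ge h(X'|V,F')+(n-k)h_0\\
&\overset{\rm(b)}\ge nh_0+I(X';\zeta|V)-I(X';F'|V)\\
&\overset{\rm(c)}\ge nh_0+\frac k2\log(1+vs_2)-kR_L-o(n),
\end{align*}
where
\begin{enumerate}[label=(\alph*)]
\item holds because $A_\perp^{\mathsf T}N$ is independent of $(Z,V,X',F')$,
\item holds because $h(X'|V,\zeta)\ge h(X'|V,\zeta,Z)=kh_0$,
\item uses two facts. First, $I(X';F'|V)\le kR_L+o(n)$ by the negligible distance above. Second, the best linear estimator of $\zeta$ from $X^\circ$, applied to $X'$, has mean squared error $v/(1+vs_2)+o(1)$ per coordinate. This bounds $h(\zeta|X',V)$, while $h(\zeta|V)=\frac k2\log(2\pi ev)$.
\end{enumerate}
Since $h(X)-nh_0=\frac n2\log(1+s_2)$, we obtain
\begin{align}
\frac1nI(X;V,F')\le\frac{R_L}v+\frac{v\log(1+s_2)-\log(1+vs_2)}{2v}+o(1).\label{leak}
\end{align}
The function $v\log(1+x)-\log(1+vx)$ vanishes at $0$ and has derivative at most $v(v-1)x$ for $x\ge0$. This gives \eqref{stepr} in case (i). The construction is symmetric in the two terminals, which gives the last sentence of the lemma.

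\head{Analysis of Absent Users}
In case (ii), every encoder forms $Y_i'$ as above. For $i\ne w$, these vectors are i.i.d.\ and independent of $V$ and of the data of user $w$ and the decoder. However, their variance is $\sigma_0^2=1+(\sigma^2-1)(1-\rho_1^2)<\sigma^2$, which is not what the inner system expects.

Let $f_0$ and $f_1$ be the densities of $\mathcal N(0,\sigma_0^2I_k)$ and $\mathcal N(0,\sigma^2I_k)$, and let $\mathcal A=\{f_1\ge f_0\}$. Each encoder keeps $Y_i'$ if it lies in $\mathcal A$. Otherwise it substitutes a fresh sample from the density proportional to $f_1-f_0\mathbf 1_{\mathcal A}$. For an absent user, the result has density exactly $f_1$. By the Chernoff bound, the present user keeps its vector except with negligible probability. So the inputs of all terminals jointly are at negligible distance from those the inner system expects, and \eqref{err}--\eqref{sec} carry over.

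For the present user, $I_w(X_w;F)=I_w(X_w;V,J(w))$, and the proof of \eqref{leak} applies with $F'=J(w)$. For $i\ne w$, we have $I_w(X_i;F)=I_w(X_i;J(i)|V)=o(1)$, because encoder $i$ uses a fresh sample except with negligible probability.
\end{proof}

To prove Theorem \ref{inner}, put $\beta_{-1}=s$ and $\beta_t=sq^t$ for $t\ge0$. For $1\le t\le r-1$, message $t$ applies Lemma \ref{step} to raise its sender's SNR from $\beta_{t-2}$ to $\beta_t$. The senders alternate, and message $r-1$ is the decoder's. We use case (ii) if $r=2$, and case (i) otherwise.

After message $t$, the block length has been multiplied by $d_t=s^2/(\beta_t\beta_{t-1})$, with $d_0=1$. Message $t$ therefore adds to the leakage rate at most
\begin{align*}
d_{t-1}\Big(\frac{\beta_t}{\beta_{t-2}}-1\Big)\frac{\beta_{t-2}^2}4=\frac{s^2}4\cdot\frac{\beta_t-\beta_{t-2}}{\beta_{t-1}}\le\frac{s^2}4\Big(q-\frac1q\Big).
\end{align*}
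Message $r$ uses Proposition \ref{known} at SNRs $(\beta_{r-2},\beta)$. It adds at most $\frac12d_{r-1}\log(1+\beta_{r-2})\le s^2/(2\beta)$ to the leakage rate. By \eqref{cap},
\begin{align*}
d_{r-1}C(\beta_{r-2},\beta)>\frac{s^2}{2(1+\beta)^2},
\end{align*}
so the right-hand side is an achievable sum rate. Adding the leakage terms proves \eqref{in} at this sum rate. For smaller rates, use only a proportional fraction of the coordinates.\qed

\subsection{Proof of Theorem \ref{main}}
We have $\gamma\simeq\sqrt{s/2}$ and $C\simeq s^2/2$. All lower bounds follow from Theorem \ref{outer} and the one-message inequality $R_I+R_S\le s(R_L-R_I)$.

For $r=1$, apply Proposition \ref{known} to a fraction of the coordinates. The cost per nat approaches $\log(1+s)/(2C)\simeq1/s$.

For fixed $r\ge2$, take $q=(2/s)^{1/r}$ in Theorem \ref{inner}. Then $\beta=2/q\to0$, so the rate condition holds for small $s$. The bracket in \eqref{in} is at most $rq/2$. This proves \eqref{m1} and \eqref{m3}.

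Next take $\beta=(\log(1/s))^{-1/2}$ and $q=(\beta/s)^{1/(r-1)}$. As $r\to\infty$, the bracket tends to $\log(\beta/s)+1/\beta\simeq\log(1/s)$. A finite $r$ depending only on $s$ thus gives the upper bound in \eqref{m2} when $R_I=0$.

For general rates, split the coordinates into two blocks. On the first, run the two-message system at rates $(R_I,0)$. The decoder then announces $\widehat W$ and runs the single-user key system on the second block with encoder $\widehat W$. The other encoders output constants. The two blocks occupy a fraction at most $\theta+o(1)<1$ of the coordinates.

Given $W=w$, Fano's inequality shows that $\widehat W$ has entropy $o(n)$. The event $\widehat W\ne w$ has vanishing probability and is independent of the second block. On that event, the second phase leaks at most $I(X;Y,Z)=O(n)$ about any user, and keys have length $O(n)$. So this event changes \eqref{key}--\eqref{priv} by $o(n)$, and the leakage rates of the two blocks add. This proves \eqref{m2}.\qed

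\begin{Remark}
The square-root law does not need equal SNRs. Let $s_1\downarrow0$ and $s_2=o(\sqrt{s_1})$. Lemma \ref{step} with $v=\sqrt{2s_1}/s_2$, followed by Proposition \ref{known}, gives sum rate $(1-o(1))s_1s_2/2$ and leakage rate at most $s_2\sqrt{s_1/2}$. Also $\gamma=(1+o(1))\sqrt{s_1/2}$. So the optimal cost of identification at rates up to $\theta C$ is $(1+o(1))\sqrt{2/s_1}$, in both $\mathcal R_2$ and $\mathcal R_\infty$. It is set by the enrollment channel, whereas the one-message cost $(1+o(1))/s_2$ is set by the identification channel.
\end{Remark}

\section{Conclusion and Future Work}
We quantified how far decoder queries reduce the privacy-leakage of the Gaussian BIS at low SNR. One query changes the cost per nat from $1/s$ to $\sqrt{2/s}$. With separate encoders and subexponential feedback, this is asymptotically optimal for identification. For secret keys, no fixed number of messages comes within a constant factor of the optimum.

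Several questions remain. For $r\ge3$ the exponents in \eqref{m3} differ, and we conjecture that $1/r$ is correct. We do not know whether the factor $\log(1/s)$ in \eqref{m2} is necessary. Our proof of \eqref{o1} does not cover cooperating encoders or exponentially long queries. The exact region $\mathcal R_2$ at a fixed SNR is also open.

\end{document}
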